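\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\e}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\title{Arbitrary noise-controlled switching of a weakly noisy\\ excitable system with positive feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive event-triggered feedback allows the noise intensity $D$ to move an excitable system from low to high activity. We ask which other control laws such a feedback can realize, and how much feedback they take. We consider Adler's equation with an instantaneous kick after each event and an additional nonnegative memory kernel, for weak noise in a window $\eps\le D\le R\eps$ with fixed $R$. For every excitable driving but one, we tune the kick and construct a kernel of weight $O(\eps\ln^5(1/\eps))$ such that the occupation of the high-activity state approaches any prescribed continuous function of $D/\eps$ as $\eps\to0$. Any prescribed pattern of separated on and off ranges needs only the weight $O(\eps\ln(1/\eps))$. This order is optimal: for kicks in a compact part of the bistable range, no kernel whose weight is of smaller order lets an increase of the noise by a fixed factor switch the activity off.
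\end{abstract}

\section{Introduction}
Nerve cells, lasers and other excitable systems are often driven by the events that they have produced themselves. If this feedback is positive, rest can coexist with sustained firing, and fluctuations decide how the time is divided between the two. Kromer, Pinto, Lindner and Schimansky-Geier \cite{KPLS} found that the noise intensity then acts as a control parameter. In Adler's equation with a slow exponential feedback \cite{KLS}, raising the noise takes the occupation of the high-activity state from zero to one. They traced this to the growth of the firing rate with the noise.

Other dependences on the noise are known. Switching in a rotator with a slowly adapting feedback was analyzed in Ref.~\cite{FYEBW}. In inverse stochastic resonance, the firing rate passes through a minimum \cite{GJT,BF}. A recent criterion for such a minimum combines computed quasi-potentials with a two-state approximation \cite{YKS}. Two minima, as a function of the presynaptic rate, were found for a model neuron with dynamic synapses \cite{UTSOB}. Weak delayed feedback is known to alter the coherence of noisy oscillators \cite{GRP} and to induce bursts in excitable ones \cite{ZP}. We are not aware of earlier work that determines which occupation curves are possible, or that bounds the feedback needed to produce them.

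Here we address both questions for weak noise. We keep the oscillator of Ref.~\cite{KPLS} and a feedback that is linear, positive and event-triggered. Only the time course of the feedback is changed, to an instantaneous kick followed by two faint echoes. Except at one value of the driving, this suffices to approximate every continuous occupation curve on a window of noise intensities of fixed relative width. For on/off patterns, we also find the order of the smallest total weight that must be added to the kick.

The two echoes have different tasks. The first arrives after about one period, and the timing jitter decides whether it acts before or after the next reset. It thereby turns the noise intensity into a small shift of the mean period. The second arrives many periods later, when this shift has accumulated. The shift fixes how much of the second echo falls just after a reset, where it protects the phase from sliding back to rest.

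\section{Noisy oscillator with a kick and a memory kernel}
Fix $0<\omega_0<1$ and let $f(\phi)=\omega_0-\sin\phi=-U'(\phi)$ with $U(\phi)=-\omega_0\phi-\cos\phi$. The stable and unstable points are $\phi_s=\arcsin\omega_0$ and $\phi_u=\pi-\phi_s$, and we put $\lambda=\sqrt{1-\omega_0^2}$. The phase $\phi\in(-\infty,2\pi]$ obeys
\begin{equation}\label{eq:model}
\dot\phi=f(\phi)+\sum_{t_i\le t}k(t-t_i)+\sqrt{2D}\,\xi(t),
\end{equation}
where $\xi$ is standard white noise. When $\phi$ reaches $2\pi$, an event time $t_i$ is recorded and $\phi$ jumps to $r\in(\phi_u,2\pi)$. This is a reset to zero followed by a kick of size $r=2\pi a$, which is the feedback of Ref.~\cite{KPLS} with its decay time $\tau$ set to zero. The kernel $k\ge0$ has the \emph{weight} $m=\int_0^\infty k\,dt<2\pi-r$. The first event occurs at $t_0=0$. Neither $r$ nor $k$ changes when $D$ is varied.

For $D=0$ the system is bistable. It can rest at $\phi_s$, and after one event it fires forever, because $f>0$ on $[r,2\pi]$. We define
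\begin{equation}
P=\int_r^{2\pi}\frac{d\phi}{f(\phi)},\qquad \Delta=U(r)-U(\phi_s).
\end{equation}
For $k=0$, $P$ is the firing period and $\Delta$ is the difference between the barriers of the two states. Since $U$ decreases on $[\phi_u,2\pi]$ and $U(2\pi)<U(\phi_s)<U(\phi_u)$, exactly one kick $r_0$ gives $\Delta=0$. We call its period $P_0$. Our construction needs $r_0\ne\pi$. Because $U(\pi)-U(\phi_s)$ decreases strictly with $\omega_0$, this excludes a single driving, $\omega_0\approx0.725$.

An interevent interval $T_n=t_{n+1}-t_n$ is a \emph{pause} if $T_n>2P$. Pauses form the low-activity state and the other intervals form the high-activity state. The \emph{occupation} $p(D)$ is the fraction of $[0,t_n]$ spent in the high-activity state as $n\to\infty$. Likewise, $\lr{\cdot}$ is the long-run average over the index $n$, and the \emph{frequency} of a property is the average of its indicator. We do not assume that these limits exist. Every estimate that we prove for them holds almost surely for all limit points.

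Throughout, we write
\[
D=\eps s,\qquad 1\le s\le R,\qquad \ell=\ln(1/\eps),
\]
with $R$ fixed and $\eps$ small. Asymptotic statements refer to $\eps\to0$ and are uniform in $s$. The letters $C,c$ denote positive constants that do not depend on $\eps$.

\section{Range and cost of the noise control}
The first result is that the occupation curve can have any shape.

\begin{theorem}\label{th:curve}
Let $r_0\ne\pi$ and let $p^*:[1,R]\to[0,1]$ be continuous. There are kicks $r_\eps\to r_0$ and bounded, compactly supported kernels $k_\eps\ge0$ of weight $O(\eps\ell^5)$ such that $p(\eps s)\to p^*(s)$ uniformly on $[1,R]$.
\end{theorem}

Less weight is needed if we prescribe only which state prevails.

\begin{theorem}\label{th:pattern}
Let $r_0\ne\pi$ and let $E_{\rm on},E_{\rm off}$ be disjoint closed subsets of $[1,R]$. There are $C,c>0$, kicks $r_\eps\to r_0$ and bounded, compactly supported kernels $k_\eps\ge0$ of weight at most $C\eps\ell$ such that, for small $\eps$,
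\[
p(\eps s)\ge1-\eps^c\ \text{ on }E_{\rm on},\qquad p(\eps s)\le\eps^c\ \text{ on }E_{\rm off}.
\]
\end{theorem}

The matching lower bound holds for kernels of any shape and any memory length.

\begin{theorem}\label{th:lower}
Let $0<\omega_0<1$ and let $I\subset(\phi_u,2\pi)$ be compact. There is $c=c(\omega_0,I)>0$ with the following property. Fix $1\le s_1<s_2$ and $0<\beta<1$, and let $\eps$ be small. Suppose that a kick $r\in I$ and a kernel $k\ge0$ give
\[
p(\eps s_1)\ge\beta\quad\text{and}\quad p(\eps s_2)\le1-\beta,
\]
each for some limit point with positive probability. Then $m\ge c\,(s_2-s_1)\,\eps\ell$.
\end{theorem}

Thus, for $r_0\neq\pi$ and kicks near $r_0$, the least weight has the exact order $\eps\ell$ for every pattern in which an on point lies below an off point. For every continuous curve other than $p^*\equiv0$ and $p^*\equiv1$, it lies between $c\eps\ell$ and $C\eps\ell^5$.

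\section{Theoretical calculation of single intervals}
We drive the $n$th interval by its own Brownian motion $W_n$, which does not change the law of the process. Let $\mathcal F_n$ be generated by $W_0,\dots,W_{n-1}$. Given $\mathcal F_n$, the interval $T_n$ is the passage time $T$ from $r$ to $2\pi$ of
\begin{equation}\label{eq:one}
d\phi=[f(\phi)+v(t)]\,dt+\sqrt{2D}\,dW
\end{equation}
with the deterministic forcing $v(t)=v_n(t)=\sum_{i\le n}k(t+t_n-t_i)\ge0$. We call the integral of $v$ over a time window its \emph{mass} there. A forcing is \emph{weak} if its mass in every window of unit length is at most $\eps\ell^6$. Estimates in this section are uniform for $r$ in a compact subset of $(\phi_u,2\pi)$ and for the admitted forcings.

Adding up the phase advances gives $n(2\pi-r-m)\le2t_n+\sqrt{2D}\int_0^{t_n}\xi\,dt$. Hence $t_n\to\infty$ and
\begin{equation}\label{eq:balance}
\lr{T}\ge(2\pi-r-m)/2 .
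\end{equation}
We also use the strong law for martingale differences with bounded variances \cite{HH}. It allows us to replace, inside $\lr{\cdot}$, an $\mathcal F_{n+1}$-measurable quantity with bounded second moments by its expectation given $\mathcal F_n$. Splitting the indices into residue classes gives the same for $\mathcal F_{n-N}$ with any fixed $N$.

\subsection{Passage without forcing}
Since $v\ge0$, the time $T$ is at most the passage time for $v=0$ with the same noise. The moments $\mu_q(x)$ of the latter, for a start at $x$, obey \cite{Gardiner}
\begin{equation}\label{eq:moments}
\mu_q(x)=\frac qD\int_x^{2\pi}dy\int_{-\infty}^{y}dz\;\mu_{q-1}(z)\,e^{[U(y)-U(z)]/D},\qquad\mu_0=1 .
\end{equation}
Laplace's method and induction on $q$ give $\mu_q(x)\le C_q(1+|x|)^qT_K^q$ and
\begin{equation}\label{eq:kramers}
\mu_q(x)\sim q!\,T_K^q,\qquad T_K=\frac{2\pi}{\lambda}\,e^{[U(\phi_u)-U(\phi_s)]/D},
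\end{equation}
uniformly on compact subsets of $(0,\phi_u)$. Here $T_K$ is the Kramers time.

The probability that the unforced phase reaches $\pi/2$ before $2\pi$ is
\[
h(x)=\int_x^{2\pi}e^{U/D}\,dy\Big/\int_{\pi/2}^{2\pi}e^{U/D}\,dy .
\]
Let $\phi_u+c\eps^{1/20}\le x\le2\pi-c$. Then $|(1/f)'|\le C\eps^{-1/10}$ on $[x,2\pi]$, and an integration by parts yields
\begin{equation}\label{eq:parts}
\int_x^{2\pi}e^{U/D}\,dy=\frac{D\,e^{U(x)/D}}{f(x)}\,[1+O(\eps^{9/10})].
\end{equation}
Laplace's method for the denominator of $h$ now gives
\begin{equation}\label{eq:B}
h(r)\,T_K\sim B:=\frac{\sqrt{2\pi D/\lambda}}{f(r)}\,e^{\Delta/D}.
\end{equation}
Finally, let $\rho$ be the exit time of the unforced phase from $(\pi/2,2\pi)$. On this interval $(x-\phi_u)f(x)\ge0$, so the generator applied to $(x-\phi_u)^2$ is at least $2D$. Therefore $\E\rho\le C/D$ from every starting point, and the Markov property gives $\E\rho^q\le q!\,(C/D)^q$.

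\subsection{Short intervals}
A dense cluster of events could produce a strong forcing later on. We first show that such clusters are rare.

\begin{lemma}\label{lem:short}
For every $K>0$ there is $t_*\in(0,1]$ such that, for all kernels with $m\le(2\pi-r)/8$, the intervals shorter than $t_*$ have frequency at most $2e^{-K/D}$.
\end{lemma}

We call these intervals \emph{short}, and an event that ends one of them \emph{crowded}. Uncrowded events are at least $t_*$ apart. Together they deliver a mass of at most $m$ in any window of length $t_*$, because they use disjoint parts of the kernel there.

\begin{proof}
Put $d=2\pi-r$ and choose $t_*\le\min(1,d/8,d^2/(64K))$. In a short interval the phase advances by $d$. The force $f$ contributes at most $d/4$, and so do the uncrowded events. Hence either $\sqrt{2D}\max_{t\le t_*}W_n(t)\ge d/4$, or crowded events deliver a mass of at least $d/4$ during the interval.

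The first case has frequency at most $e^{-d^2/(64Dt_*)}\le e^{-K/D}$. If $\nu$ of the first $n$ intervals are short, crowded events deliver at most $m\nu$ during these $n$ intervals. So the second case occurs at most $4m\nu/d\le\nu/2$ times.
\end{proof}

\subsection{Ordinary intervals}
We call the noise $W$ \emph{calm} if $|W(t)|\le\eps^{-1/8}$ for $t\le2P$ and $|W(t)-W(P)|\le\eps^{1/8}$ for $|t-P|\le\eps^{1/3}$. This fails with probability at most $\exp(-c\eps^{-1/12})$.

Let $\bar\phi$ be the solution of $\dot{\bar\phi}=f(\bar\phi)$ that starts at $r$, and let $dY=f'(\bar\phi)Y\,dt+dW$ with $Y(0)=0$. We write $-\sqrt2\,Y(P)/\omega_0=\sigma X$, where $\sigma=\sigma(r)>0$ and $X$ is standard normal. We also fix a smooth bounded function $z$ that equals $1/f$ near $[r_0,2\pi]$, and set
\[
V=\sqrt{2D}\int_0^{\min(T,2P)}z(\phi)\,dW .
\]

\begin{lemma}\label{lem:ordinary}
Let $|r-r_0|\le\eps\ell^6$, let $v$ be weak and let $W$ be calm. Then $|T-P|\le C\eps^{3/8}$ and $|\phi-\bar\phi|\le C\eps^{3/8}$ on $[0,T]$. Moreover,
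\begin{align}
T&=P+\sigma\sqrt D\,X+O(\eps^{5/8}),\label{eq:jitter}\\
T&=P-\int_0^T\frac{v}{f(\phi)}\,dt-V+O(\eps).\label{eq:ito}
\end{align}
\end{lemma}

\begin{proof}
Continue \e{one} up to the time $2P$ without a reset. Gronwall's inequality gives first $|\phi-\bar\phi|\le C\eps^{3/8}$ and then $|\phi-\bar\phi-\sqrt{2D}\,Y|\le C\eps^{3/4}$. The speed of $\bar\phi$ is bounded below on $[0,2P]$, so $|T-P|\le C\eps^{3/8}$. It follows that $\bar\phi(T)=2\pi+\omega_0(T-P)+O(\eps^{3/4})$ and $Y(T)=Y(P)+O(\eps^{1/8})$. Inserting these into $\phi(T)=2\pi$ gives \e{jitter}. It\^o's formula for $\int_r^{\phi}z(x)\,dx$, evaluated at the time $T$, gives \e{ito}.
\end{proof}

\subsection{Pauses}
A pulsed forcing can be dominated by a constant one.

\begin{lemma}\label{lem:buffer}
Suppose that $v\ge0$ has mass at most $w$ in every unit window. Then the solution of \e{one} stays below the diffusion with drift $f+4w$ that starts at $\phi(0)+2w$ and is driven by the same noise.
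\end{lemma}

\begin{proof}
The function $u(t)=\int_t^\infty e^{t-t'}v(t')\,dt'$ satisfies $0\le u\le2w$ and $\dot u=u-v$. So $\phi+u$ has the drift $f(\phi)+u\le f(\phi+u)+4w$, and pathwise comparison applies.
\end{proof}

Let $\dot y=-f(y)$ with $y(0)=r_0$, and put $Z(t)=f(y(t))$. The path $y$ is the most likely way from the reset point back to $\phi_u$. We have
\[
ce^{-\lambda t}\le y(t)-\phi_u\le Ce^{-\lambda t},\qquad Z(t)+|\dot Z(t)|\le Ce^{-\lambda t}.
\]
The function $Z$ is the logarithmic susceptibility of Ref.~\cite{SDRV} for this transition. We need the corresponding formula together with its prefactor, uniformly over pulsed forcings, and prove it by Doob's $h$-transform.

\begin{lemma}\label{lem:pause}
Let $q\in\{1,2\}$.

(a) For every $v\ge0$, we have $\Pr(T>2P)\le e^{-c/D}$ and $\E[T^q;T>2P]\le CT_K^{q-1}(B+e^{-c/D})$.

(b) If $|r-r_0|\le\eps\ell^6$, and if $v$ is weak and vanishes after the time $1/\eps$, then
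\begin{equation}\label{eq:pause}
\E[T^q;T>2P]\sim q!\,T_K^{q-1}B\,\exp\Big(-\frac1D\int_0^\infty Zv\,dt\Big).
\end{equation}
\end{lemma}

\begin{proof}
By Gronwall's inequality, the unforced phase passes $2\pi$ before the time $2P$ unless $\sqrt{2D}\max_{t\le2P}|W|\ge c$. This proves the bound on $\Pr(T>2P)$.

Let $\zeta\le\ell$ be a stopping time up to which $\phi$ stays in $(\pi/2,2\pi)$. Removing the forcing after $\zeta$ can only increase $T$. The passage then takes the time $\zeta+\rho$, followed with probability $h(\phi(\zeta))$ by an independent passage from $\pi/2$. The inequalities of Minkowski and Cauchy--Schwarz give
\begin{equation}\label{eq:upper}
\E[T^q;T>2P]^{1/q}\le e^{-c/D}+\big[\mu_q(\pi/2)\,\E h(\phi(\zeta))\big]^{1/q}.
\end{equation}
The choice $\zeta=0$ proves (a).

For (b), put $J=\ell/20$. Let $\zeta$ be the first time at which $|\phi-y|=\eps^{1/4}$, or $J$ if that is earlier. Up to $\zeta$, \e{parts} shows that $\psi=-h'/h$ obeys $D\psi(\phi)=f(\phi)+O(\eps^{9/10})$. Since $Dh''+fh'=0$, the process
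\[
\frac{h(\phi(t))}{h(r)}\exp\Big(\int_0^tv\,\psi(\phi)\,dt'\Big),\qquad t\le\zeta,
\]
is the stochastic exponential of $-\sqrt{2D}\int\psi(\phi)\,dW$, whose integrand is bounded. Under the measure $Q$ with this density, the drift of $\phi$ up to $\zeta$ is
\[
f+v-2D\psi=-f+v+O(\eps^{9/10}).
\]
If the $Q$-Brownian motion stays below $\eps^{-1/8}$ in modulus up to $J$, Gronwall's inequality gives $|\phi-y|\le Ce^J\eps^{3/8}=C\eps^{13/40}<\eps^{1/4}$. Hence $Q(\zeta<J)\le2\exp(-c\eps^{-1/4}/\ell)$. On the event $\zeta=J$ we have
\[
\int_0^Jv\,\psi(\phi)\,dt=\frac1D\int_0^\infty Zv\,dt+O(\ell^7\eps^{1/4}+\ell^6\eps^{\lambda/20}).
\]
The first term on the right is $O(\ell^6)$, so the event $\zeta<J$ is negligible. We conclude that
\begin{equation}\label{eq:tilt}
\E h(\phi(\zeta))\sim\E[h(\phi(J));\zeta=J]\sim h(r)\exp\Big(-\frac1D\int_0^\infty Zv\,dt\Big).
\end{equation}
The right side of \e{pause} is at least $e^{-C\ell^6}$. So Eqs.~(\ref{eq:kramers}), (\ref{eq:B}), (\ref{eq:upper}) and (\ref{eq:tilt}) prove the upper bound in (b).

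For the lower bound, suppose that $\zeta=J$, which implies $T>2P$. The point $x=\phi(J)$ satisfies $c\eps^{1/20}\le x-\phi_u\le C\eps^{\lambda/20}$. We apply Lemma~\ref{lem:buffer} from the time $J$ on, with $w=\eps\ell^6$. The dominating diffusion starts at $x+2w$ and has the potential $\tilde U(\phi)=U(\phi)-4w(\phi-\phi_u)$. Now
\[
\tilde U(x+2w)-U(x)=O(w\eps^{\lambda/20})=o(D),\qquad
\max_{[\pi/2,2\pi]}\tilde U-U(\phi_u)=O(w^2)=o(D).
\]
By \e{parts} for $\tilde U$ and Laplace's method, this diffusion reaches $\pi/2$ before $2\pi$ with probability $(1+o(1))h(x)$.

Let $x_1=(\pi/2+\phi_u)/2$. The drift is below $-c$ on $[\pi/2,x_1]$. To cross this range within a further time $1/\eps$, the noise must satisfy $\sqrt{2D}\,[W(t)-W(t')]\ge c+c(t-t')$ for some $t'<t$ in that period. A union bound over the integer parts of $t$ and $t'$ shows that this has probability at most $C\eps^{-2}e^{-c/D}$. Otherwise $\phi\le x_1$ at the end of the period, when the forcing has vanished. The remaining time then has a $q$th moment of at least $\mu_q(x_1)\sim q!\,T_K^q$. Together with \e{tilt}, this proves the lower bound.
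\end{proof}

For $k=0$ and $|r-r_0|\le\eps\ell^6$, Lemmas~\ref{lem:ordinary} and \ref{lem:pause} give $(1-p)/p\sim B/P_0$. If $\Delta=s_*\eps\ell/2$, this ratio has the order $\eps^{(1-s_*/s)/2}$. The kick alone therefore produces one upward step of $p$ from zero to one, at $s=s_*$. Unlike the slow mechanism of Ref.~\cite{KPLS}, this step occurs inside the regime of deterministic bistability. It is caused by the prefactor $\sqrt D$ in $B$, which is also the origin of the scale $\eps\ell$ in our theorems.

\section{Noise-controlled bistability with a prescribed occupation}
Theorems~\ref{th:curve} and \ref{th:pattern} follow from one construction. Its inputs are a target $\Lambda(s)$ for $\ln[(1-p)/p]$ and a precision $\theta$.

\begin{proposition}
Let $r_0\ne\pi$. There is $\theta_0>0$ such that the following holds for small $\eps$. Let $\ell^{-4/3}\le\theta\le\theta_0$, and let $\Lambda\in C^1[1,R]$ satisfy $|\Lambda|,|\Lambda'|\le\ell/(8R)$. Then there are a kick $r=r_0+O(\eps\ell^5)$ and a bounded kernel $k\ge0$, supported in $[0,1/\eps)$ and of weight $O(\eps\ell\theta^{-3})$, such that for $q=1,2$
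\begin{align}
\lr{T\,\mathbf 1_{T\le2P}}&=P_0+o(1),\label{eq:high}\\
\lr{T^q\,\mathbf 1_{T>2P}}&=q!\,T_K^{q-1}P_0\,\exp[\Lambda(s)+O(\theta\ell)+o(1)].\label{eq:low}
\end{align}
The error terms are uniform in $s$, $\theta$ and $\Lambda$.
\end{proposition}

\subsection{The two echoes}
Let $\Phi$ be the standard normal distribution function. We put
\begin{gather*}
\chi=\frac1{f(r_0)}-\frac1{\omega_0},\qquad\kappa=\operatorname{sgn}\chi,\qquad
g(s)=-\frac1{\omega_0}-\chi\,\Phi\Big(\frac\kappa{\sqrt s}\Big),\\
b(s)=\ln\frac{\sqrt{2\pi s/\lambda}\;\Phi(-\kappa/\sqrt s)}{P_0f(r_0)},\qquad
G(s)=s\Big[\Lambda(s)+\frac\ell2-b(s)\Big].
\end{gather*}
The number $\chi$ is the jump of the phase response at the reset. It is nonzero because $r_0\ne\pi$, and so $g'\ge c$ on $[1,R]$. The bounds on $\Lambda$ give $\ell/5\le G'\le\ell$. With a constant $A\ge1$ to be fixed below, let
\[
\delta=A\eps\ell\theta^{-3},\qquad N=\lfloor\theta/\delta\rfloor .
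\]
We define a decreasing function $M$ on $[\theta g(1),\theta g(R)]$ by
\begin{equation}\label{eq:M}
f(r_0)\,M(\theta g(s))=\eps\,[G(R)-G(s)],
\end{equation}
and extend it continuously by constants. Its maximum $m_2$ is at most $C\eps\ell$, and its Lipschitz constant is at most $C\eps\ell/\theta$.

The kick $r$ is determined by
\begin{equation}\label{eq:kick}
\Delta=\eps G(R)+\delta Z(P_0)+m_2\sum_{j\ge1}Z(jP_0).
\end{equation}
Since $U'(r_0)\ne0$, we have $r=r_0+O(\delta)$. With $P$ and $\sigma$ taken at this $r$, the kernel is
\begin{equation}\label{eq:kernel}
k(t)=\frac\delta\eps\,\mathbf 1_{[0,\eps]}\big(t-P-\kappa\sigma\sqrt\eps\big)-M'(t-NP).
\end{equation}
Both terms are nonnegative. We call them the first and the second echo. The weight is $\delta+m_2=O(\eps\ell\theta^{-3})$, and the support ends at $NP+O(\theta)<1/\eps$. The constants in the next two subsections do not depend on $A$, although the required smallness of $\eps$ does.

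\subsection{Accumulated shift of the event times}
Take $t_*$ from Lemma~\ref{lem:short} with $K=1$. We call the index $n$ \emph{good} if none of the preceding $\lceil2/(\eps t_*)\rceil$ intervals is short and $W_{n-N},\dots,W_{n-1}$ are calm. The other indices have frequency at most $\exp(-\eps^{-1/13})$.

For good $n$, all events that act on the intervals $n-N,\dots,n$ are at least $t_*$ apart. The forcings $v_{n-N},\dots,v_n$ are therefore weak. Lemma~\ref{lem:ordinary} applies to the intervals $n-N,\dots,n-1$, and Lemma~\ref{lem:pause}(b) applies to the interval $n$. In particular $T_{n-1}=P_0+o(1)$, which proves \e{high}.

Let $n$ be good and $n-N\le j<n$. Denote by $I_j$ the fraction of the first echo of the event $j$ that arrives after $t_{j+1}$. By \e{jitter},
\begin{equation}\label{eq:I}
I_j=1\ \text{ if }\sqrt s\,X_j<\kappa-C\eps^{1/8},\qquad
I_j=0\ \text{ if }\sqrt s\,X_j>\kappa+C\eps^{1/8},
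\end{equation}
where the $X_j$ are independent and standard normal. For $j\le n-2$, this echo acts while $\phi=2\pi+O(\eps^{3/8})$ before the reset, and while $\phi=r_0+O(\eps^{3/8})$ after it. Its contribution to the integrals in \e{ito} is thus $\delta[1/\omega_0+\chi I_j+O(\eps^{3/8})]$.

We now sum \e{ito} over the $N$ intervals. The second echoes and the It\^o terms add $O(N\eps\ell)=O(\theta^4)$. The first echoes at the two ends add $O(\delta)$. We obtain
\begin{equation}\label{eq:sum}
S_n:=t_n-t_{n-N}-NP=-\delta\sum_{j=n-N}^{n-1}\Big(\frac1{\omega_0}+\chi I_j\Big)-\sum_{j=n-N}^{n-1}V_j+O(\theta^2).
\end{equation}

We call $n$ \emph{accurate} if $|\sum_jV_j|\le\theta^2$ and if, for both signs, the fraction of these $j$ with $\sqrt s\,X_j<\kappa\pm C\eps^{1/8}$ is within $\theta$ of $\Phi(\kappa/\sqrt s)$. The martingale $\sum_jV_j$ has quadratic variation at most $CN\eps$. By the exponential martingale inequality and Hoeffding's inequality, the probability that $n$ is not accurate, given $\mathcal F_{n-N}$, is at most
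\begin{equation}\label{eq:inaccurate}
2e^{-c\theta^4/(N\eps)}+4e^{-cN\theta^2}\le3e^{-cA\ell}.
\end{equation}
This also bounds the frequency of inaccurate indices. For good and accurate $n$, Eqs.~(\ref{eq:I}) and (\ref{eq:sum}) give
\begin{equation}\label{eq:S}
S_n=\theta g(s)+O(\theta^2).
\end{equation}
The time taken by the last $N$ intervals thus measures the noise intensity.

\subsection{Effect of the echoes on the pauses}
We evaluate $\int Zv_n\,dt$ for good $n$. The first echo of the event $n$ arrives at the time $P_0+O(\sqrt\eps)$ after $t_n$. The remaining part of the first echo of the event $n-1$ arrives within $O(\eps^{3/8})$, and earlier first echoes have ended. Together they contribute
\[
\delta Z(P_0)+\delta f(r_0)I_{n-1}+o(\eps).
\]

Let $n$ be accurate as well. Consider the second echo of the event $n-N+j$, where $j\le N$. Its part with the delay $NP+x$, where $x=O(\theta)$, arrives at the time
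\[
x-S_n+(t_{n-N+j}-t_{n-N})
\]
after $t_n$. If $\theta_0$ is small enough, there are three cases.
\begin{itemize}
\item For $j<0$ this time is below $C\theta-t_*<0$, so the echo has ended.
\item For $j=0$ the mass $M(S_n)$ is still to arrive, and it does so within the time $O(\theta)$.
\item For $1\le j\le N$ the whole echo arrives, at times $jP_0+O(\theta+j\eps^{3/8})\ge jP_0/2$.
\end{itemize}
Since $Z$ and $\dot Z$ decay exponentially, the second echoes contribute
\[
f(r_0)M(S_n)+m_2\sum_{j\ge1}Z(jP_0)+O(\theta m_2).
\]
By \e{S} and the Lipschitz bound, $M(S_n)=M(\theta g(s))+O(\theta\eps\ell)$. Using Eqs.~(\ref{eq:M}) and (\ref{eq:kick}), we find for good and accurate $n$
\begin{equation}\label{eq:exponent}
\frac1D\Big(\Delta-\int_0^\infty Zv_n\,dt\Big)=\frac{G(s)}s-\frac{\delta f(r_0)}D\,I_{n-1}+O(\theta\ell)+o(1).
\end{equation}

We insert this into \e{pause} and average. Because $\delta/D\to\infty$, \e{I} shows that the factor $\exp(-\delta f(r_0)I_{n-1}/D)$ has the average $\Phi(-\kappa/\sqrt s)+o(1)$. The good and accurate indices therefore contribute
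\[
q!\,T_K^{q-1}\,\frac{\sqrt{2\pi\eps s/\lambda}}{f(r_0)}\;\Phi\Big(\frac{-\kappa}{\sqrt s}\Big)\exp\Big[\frac{G(s)}s+O(\theta\ell)+o(1)\Big]
\]
to $\lr{T^q\mathbf 1_{T>2P}}$. By the definitions of $G$ and $b$, this is the right side of \e{low}. It is at least $T_K^{q-1}e^{-C\ell}$.

It remains to bound the other indices. If $n$ is good but not accurate, we keep only the first echo of the event $n$ in $\int Zv_n\,dt$. Then \e{kick} bounds the left side of \e{exponent} by $C\ell$. By \e{inaccurate}, these indices contribute at most $T_K^{q-1}e^{(C-cA)\ell}$, which is negligible once $A$ is fixed large enough. By Lemma~\ref{lem:pause}(a), the indices that are not good contribute at most $T_K^{q-1}\exp(\ell^6-\eps^{-1/13})$, which is negligible too. This proves the proposition.\qed

\subsection{Choice of the target}
Dividing \e{low} with $q=1$ by \e{high} gives
\begin{equation}\label{eq:odds}
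\ln\frac{1-p(\eps s)}{p(\eps s)}=\Lambda(s)+O(\theta\ell)+o(1).
\end{equation}

For Theorem~\ref{th:curve}, choose smooth functions $\Lambda_\eps$ with $1/(1+e^{\Lambda_\eps})\to p^*$ uniformly. We let the approximation improve so slowly that $|\Lambda_\eps|,|\Lambda_\eps'|\le\ell/(8R)$. With $\theta=\ell^{-4/3}$, the error in \e{odds} tends to zero and the weight is $O(\eps\ell^5)$.

For Theorem~\ref{th:pattern}, choose a smooth $\Lambda_0$ that is negative on $E_{\rm on}$ and positive on $E_{\rm off}$, scaled so that $|\Lambda_0|,|\Lambda_0'|\le1/(8R)$. By compactness, $|\Lambda_0|\ge2c$ on both sets. Take $\Lambda=\ell\Lambda_0$ and a constant $\theta$ so small that the error in \e{odds} is below $c\ell$. The weight is then $O(\eps\ell)$. This proves both theorems.\qed

\section{Minimal weight of the kernel}
We now prove Theorem~\ref{th:lower}. We may assume $m\le\sqrt\eps$, since otherwise there is nothing to show. The two hypotheses give opposite bounds on $\Delta$.

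First let $D=\eps s_2$. By \e{balance}, $p\le1-\beta$ requires a limit point $\lr{T\mathbf 1_{T>2P}}\ge c\beta$. Lemma~\ref{lem:pause}(a) then bounds $B$ from below by a positive constant, so that
\begin{equation}\label{eq:first}
\Delta\ge\tfrac12s_2\,\eps\ell-O(\eps).
\end{equation}

Now let $D=\eps s_1$ and put $\Theta=\mu_2(r)\le CT_K^2$. We take $t_*$ from Lemma~\ref{lem:short} with $K=2[U(\phi_u)-U(\phi_s)]+1$. For an uncrowded event $n$, consider the mass that crowded events $i\le n$ deliver during $[t_n,t_n+\Theta]$. Every instant lies in at most $\Theta/t_*+1$ of these windows, and every crowded event delivers the total mass $m$. Hence the uncrowded $n$ for which this mass exceeds $m$ have frequency at most
\[
2\,(\Theta/t_*+1)\,e^{-K/D}=o(1).
\]
So, with frequency at least $1/2$, the forcing $v_n$ restricted to $[0,\Theta]$ has mass at most $w=(1/t_*+2)m$ in every unit window. This step uses no information on the shape or the length of the kernel.

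For these $n$, Lemma~\ref{lem:buffer} gives $\min(T_n,\Theta)\ge\min(\tilde T,\Theta)$. Here $\tilde T$ is the passage time from $r+2w$ to $2\pi$ with the drift $f+4w$. Since $\E\tilde T^2\le\mu_2(r)=\Theta$,
\[
\E[T_n\mid\mathcal F_n]\ge\E\tilde T-\E\tilde T^2/\Theta\ge\E\tilde T-1 .
\]
We use \e{moments} for the tilted potential and keep only $r+2w\le y\le r+2w+D$ and $|z-\phi_s|\le\sqrt D$. This yields
\[
\E\tilde T=\frac1D\int_{r+2w}^{2\pi}dy\int_{-\infty}^ydz\;e^{[U(y)-U(z)-4w(y-z)]/D}\ge c\sqrt D\,e^{(\Delta-30w)/D}.
\]
All limit points thus satisfy $\lr T\ge(\E\tilde T-1)/2$. On the other hand, $p\ge\beta$ requires a limit point $\lr T\le2P/\beta$. Therefore
\begin{equation}\label{eq:second}
\Delta-30w\le\tfrac12s_1\,\eps\ell+O(\eps).
\end{equation}
Eqs.~(\ref{eq:first}) and (\ref{eq:second}) give $30(1/t_*+2)\,m\ge\frac12(s_2-s_1)\eps\ell-O(\eps)$. Since $t_*$ depends only on $\omega_0$ and $I$, the theorem follows.\qed

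\section{Rate and variability of the event generation}
For the systems of Theorem~\ref{th:curve}, \e{high} shows that the event rate obeys
\[
\frac1{\lr T}\to\frac{p^*(s)}{P_0}.
\]
The rate can thus follow any continuous curve between $0$ and $1/P_0$. By Theorem~\ref{th:pattern}, the weight $O(\eps\ell)$ already allows any fixed number of inverse stochastic resonances. In each of them the rate drops from $1/P_0-o(1)$ to $o(1)$ and recovers.

These changes come from the occupation of two well-separated states. The intervals of the high-activity state, apart from a vanishing fraction, equal $P_0+o(1)$ throughout the window. By Lemma~\ref{lem:pause}(a), pauses have frequency at most $e^{-c/D}$. A firing episode therefore contains exponentially many events on average, and the pauses shorter than $e^{c/(2D)}$ fill a vanishing fraction of the time.

The case $q=2$ of \e{low} gives the coefficient of variation. Wherever $0<p^*(s)<1$,
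\begin{equation}
C_V^2=\frac{\lr{T^2}}{\lr T^2}-1\sim2\,p^*(1-p^*)\,\frac{T_K}{P_0}.
\end{equation}
At a given noise intensity this is largest for $p^*=1/2$, where it equals $\gamma/2$ with $\gamma=T_K/P_0$. This is the maximum predicted by the two-state approximation of Ref.~\cite{KPLS} for a Poissonian low-activity state. That approximation is thus asymptotically exact for our systems.

\section{Summary and conclusion}
Linear positive feedback does not force the activity of an excitable system to grow with the noise. In Adler's equation with an instantaneous kick, weak noise and any excitable driving but one, two faint echoes approximate every continuous occupation curve on a window $[\eps,R\eps]$. For on/off patterns in which more noise switches the activity off, a weight of order $\eps\ln(1/\eps)$ is both necessary and sufficient among kicks near the balanced one. A kernel of smaller order leaves room for at most one step, from low to high activity.

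The results are asymptotic. The construction needs a finely tuned kick and a memory of length $1/\eps$, up to logarithmic factors. It makes no statement about the single slow exponential of Ref.~\cite{KPLS}. We have not settled the exceptional driving, nor the factor $\ln^4(1/\eps)$ between the upper and lower bounds for continuous curves.

For the interpretation of measurements, the results show that the dependence of the activity on the noise need not reveal the sign of a feedback. Even a curve with many deep minima can be produced by purely excitatory self-coupling, such as that of an autapse.

\end{document}
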